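\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\ent}{\mathcal H}

\title{Exactness of Soft QMDP for Partially Observable Markov Decision Processes: A Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft QMDP approximates a partially observable Markov decision process (POMDP) by solving the entropy-regularized problem of an agent that sees the state. The resulting maximum entropy policy takes the hidden state as its input, so it appears to be unavailable to the actual agent. We ask whether the agent can nevertheless reproduce it, by giving the action the prescribed conditional law given the hidden state at every stage after a warm-up. For ergodic POMDPs, we prove that this is possible above a finite temperature, for all rewards and initial beliefs, if and only if a rank condition holds. Soft QMDP is then exact for the regularized problem. The condition can be tested in polynomial time. It holds for almost every transition function and for noisy navigation in every grid maze, even if the agent receives no observations. We give an explicit controller and a bound on the critical temperature. For full-rank sensors we find the sharp leading constant of this bound, and we show that at about half that temperature the normalized soft QMDP value is a lower bound on the true return of its greedy policy. Finally, no algorithm can approximate the critical temperature, even when it is known to be finite.
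\end{abstract}

\section{Introduction}\label{sec:intro}

Partially observable Markov decision processes (POMDPs) describe an agent that must act on incomplete information about the state~\cite{astrom}. Since several basic planning problems for them are undecidable~\cite{madani}, approximations are widely used. Among the cheapest are the state-space methods, such as QMDP~\cite{littman} and the fast informed bound~\cite{hauskrecht}, which keep one $\alpha$-vector per action. They obtain an upper bound on the value by granting the agent information that it does not have.

Park, Shin, and Yang~\cite{park} introduced \emph{soft QMDP}, an entropy-regularized state-space method designed to work well with Anderson acceleration. Its fixed point at temperature $\tau$ defines a maximum entropy policy $\pi_\tau(a|s)$. They set this policy aside because the state $s$ is hidden, and act greedily on the belief instead. Their analysis bounds the distance between soft QMDP and QMDP, so the temperature enters as a source of error. It does not relate soft QMDP to what a partially observing agent can achieve.

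We ask whether such an agent can use $\pi_\tau$ after all. The agent cannot evaluate $\pi_\tau(\cdot|s_t)$, but it does not need to. Expected rewards depend only on the joint law of $(s_t,a_t)$, so it is enough to arrange that
\[
\Pr(a_t=a\mid s_t=s)=\pi_\tau(a|s).
\]
The agent's errors about the state can then supply part of the randomness that $\pi_\tau$ prescribes. As $\tau\to\infty$, uniform play satisfies this equation up to an error of order $1/\tau$. The question is whether the error can be zero at a finite temperature.

The closest earlier work is that of M\"uller and Mont\'ufar~\cite{muller}, who describe the state-action frequencies of \emph{memoryless} policies. For a square invertible sensor, their Theorem~12 implies that every state-feedback policy near the uniform one can be reproduced. Without observations, memoryless policies reproduce only state-independent behavior \cite[Example~15]{muller}. Savas et al.~\cite{savas} bound the maximum entropy of the state process of a POMDP by that of the fully observable model. In imitation learning, a student that averages a privileged teacher over its belief generally fails to reproduce the teacher~\cite{weihs}. We know of no earlier criterion for exact reproduction by policies with memory.

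Our criterion has a counterpart in filtering. It is a discrete-time version of the \emph{reconstructibility} condition of van Handel \cite[Lemma~4.4]{vanhandel}, with the agent's own random actions counted among the observations. Related rank conditions, and functions of observations with a prescribed conditional mean given the state, are used in off-policy evaluation~\cite{uehara}. In those settings the law of the data is fixed. Here, acting on the history changes the law of the history, and with it the information available for later decisions. We handle this by concentrating the departure from uniform play in well-separated stages and randomizing their timing.

The results are the following.
\begin{enumerate}
\item For full-rank sensors, we find the worst-case temperature at which $\pi_\tau$ becomes reproducible, with its sharp leading constant. At about half of it, which is again sharp, the normalized soft QMDP value is a lower bound on the return of the greedy policy (Section~\ref{sec:full}).
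\item For ergodic POMDPs with arbitrary sensors, we prove a dichotomy. If the model is reconstructible, an explicit controller reproduces $\pi_\tau$ above a finite temperature for every reward. Otherwise, for some reward and initial belief, no policy reproduces it at any temperature. Almost every model is reconstructible, whatever its sensor (Sections~\ref{sec:rec} and~\ref{sec:alg}).
\item Without reconstructibility, we identify all reproducible policies near the uniform one, from the stationary initial belief. This reduces the long-run maximum entropy problem at high temperature to a finite convex program (Section~\ref{sec:nonrec}).
\item We show that both model-dependent factors in our temperature bound are needed, and that the critical temperature itself cannot be approximated by any algorithm (Section~\ref{sec:crit}).
\end{enumerate}

\section{Background}

This section fixes the notation and defines the sense in which soft QMDP can be exact.

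\subsection{Partially Observable Markov Decision Processes}

Let $(S,A,T,R,Z,O,\gamma)$ be a finite POMDP with $N:=|S|$ states, $n:=|A|\ge2$ actions, rewards in $[r_{\min},r_{\max}]$, and discount factor $\gamma\in(0,1)$. The state $s_0$ has law $b_0$. After action $a_t$, the next state is drawn from $T(s_t,a_t,\cdot)$, and the observation $z_{t+1}$ is drawn from $O(s_{t+1},a_t,\cdot)$. Rewards are not observed. A \emph{policy} $\mu$ chooses $a_t$ from the history $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$ and private randomness. A \emph{state-feedback policy} $\pi$ assigns an action distribution $\pi(\cdot|s)$ to each state.

Distributions on $S$ are row vectors, and $\circ$ is the entrywise product. We write $T_a$ and $O_a$ for the matrices $T(\cdot,a,\cdot)$ and $O(\cdot,a,\cdot)$, and set
\[
\pi_a:=\pi(a|\cdot),\qquad P_\pi(s,s'):=\sum_a\pi(a|s)T(s,a,s'),\qquad
\delta(\pi):=\max_{a,a'}\|\pi_a-\pi_{a'}\|_\infty .
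\]
The quantity $\delta(\pi)$ measures how far $\pi$ is from uniform.

\subsection{Soft QMDP}

The soft QMDP solution~\cite{park} at temperature $\tau>0$ is the unique solution of
\begin{equation}\label{eq:soft}
\alpha_\tau^\star(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')v_\tau(s'),\qquad
v_\tau(s)=\tau\ln\sum_a e^{\alpha^\star_\tau(s,a)/\tau}.
\end{equation}
The maximum entropy policy is $\pi_\tau(a|s):=\exp\big((\alpha^\star_\tau(s,a)-v_\tau(s))/\tau\big)$. We measure temperatures against
\[
D:=\max_{s,a,a'}|\alpha_\tau^\star(s,a)-\alpha^\star_\tau(s,a')|\le\frac{r_{\max}-r_{\min}}{1-\gamma}.
\]
The inequality follows by comparison with the constant rewards $r_{\min}$ and $r_{\max}$. Although $D$ depends on $\tau$, any condition of the form $\tau\ge cD$ therefore holds for all large $\tau$.

Put $\theta:=D/\tau$. Each $\pi_\tau(\cdot|s)$ is proportional to weights in $[1,e^\theta]$, so $\delta(\pi_\tau)\le(e^\theta-1)/n$. Since $1/(e^\theta-1)\ge1/\theta-1/2$, for every $c>0$ we have
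\begin{equation}\label{eq:spread}
\tau\ge(c+\tfrac12)D\quad\Longrightarrow\quad n\,\delta(\pi_\tau)\le1/c .
\end{equation}

\subsection{Realizability and Exactness}

A policy \emph{realizes} a state-feedback policy $\pi$ \emph{from stage $t_0$} if
\begin{equation}\label{eq:realize}
\Pr(s_t=s,\,a_t=a)=\Pr(s_t=s)\,\pi(a|s)\qquad\text{for all }t\ge t_0,\ s\in S,\ a\in A.
\end{equation}
The probabilities include the private randomness of the policy. We call $\pi$ \emph{realizable} if \eqref{eq:realize} holds for some policy and some $t_0$. A warm-up cannot be avoided in general, because $a_0$ is independent of $s_0$.

Under \eqref{eq:realize}, each triple $(s_t,a_t,s_{t+1})$ with $t\ge t_0$ has the same law as if a fully observing agent had taken over at stage $t_0$ and followed $\pi$. The two agents thus have the same expected return for every reward function. Derman and Strauch~\cite{derman} matched these marginals to replace memory by state feedback; we go in the opposite direction.

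Let $q_t(a|s):=\Pr(a_t=a\mid s_t=s)$, and let $\ent(a_t|s_t):=-\E\ln q_t(a_t|s_t)$. The objective behind \eqref{eq:soft} makes sense for any policy:
\[
J_{\tau,t_0}(\mu):=\sum_{t\ge t_0}\gamma^{t-t_0}\big(\E R(s_t,a_t)+\tau\ent(a_t|s_t)\big).
\]
As in \eqref{eq:soft}, the entropy is conditioned on the state rather than on the history. The next identity is standard in the fully observable case (cf.~\cite{nachum}); see Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
For every policy $\mu$, whether or not it has access to the state,
\[
J_{\tau,t_0}(\mu)=\E v_\tau(s_{t_0})-\tau\sum_{t\ge t_0}\gamma^{t-t_0}\,\E\,\kl\big(q_t(\cdot|s_t)\,\|\,\pi_\tau(\cdot|s_t)\big).
\]
\end{lemma}

The upper bound $\E v_\tau(s_{t_0})$ is therefore attained precisely when $\mu$ realizes $\pi_\tau$ from stage $t_0$. Accordingly, we say that soft QMDP is \emph{exact} if $\pi_\tau$ is realizable. The \emph{critical temperature} of a POMDP with initial belief $b_0$ is
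\[
\tau_c:=\inf\{\tau>0:\ \pi_{\tau'}\text{ is realizable for all }\tau'\ge\tau\}\in[0,\infty].
\]

\section{Full-Rank Sensors}\label{sec:full}

We begin with the case in which one observation is enough. No assumption on $T$ is made in this section. Define
\[
\sigma:=\min_{a\in A}\ \min_{y\in\R^S\setminus\{0\}}\frac{\|yO_a\|_1}{\|y\|_1}.
\]
This is the observability constant used in~\cite{gmr}, except that $y$ is not required to sum to zero. It is positive exactly when every $O_a$ has rank $N$. In that case, for $f\in\R^S$, the functional $yO_a\mapsto yf$ has norm at most $\|f\|_\infty/\sigma$. The Hahn--Banach theorem gives $g\in\R^Z$ with
\begin{equation}\label{eq:hb}
O_ag=f,\qquad\|g\|_\infty\le\|f\|_\infty/\sigma .
\end{equation}

\subsection{Realization from One Observation}

\begin{theorem}\label{thm:one}
Suppose that $\sigma>0$ and $\tau\ge\big(\frac{n-1}{n\sigma}+\frac12\big)D$. Then a policy that depends only on $(a_{t-1},z_t)$ realizes $\pi_\tau$ from stage $1$, whatever the first action. Consequently, for every $b_0$,
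\[
\max_a b_0\,\alpha^\star_\tau(\cdot,a)=\max_\mu\big[\E R(s_0,a_0)+\gamma J_{\tau,1}(\mu)\big].
\]
\end{theorem}

\begin{proof}
By \eqref{eq:spread}, $\delta(\pi_\tau)\le\sigma/(n-1)$. Fix the previous action $u$. For each pair $a\ne a'$, use \eqref{eq:hb} to choose $g_{aa'}=-g_{a'a}$ with
\[
O_ug_{aa'}=\pi_\tau(a|\cdot)-\pi_\tau(a'|\cdot),\qquad\|g_{aa'}\|_\infty\le\frac1{n-1}.
\]
Set $\mu(a|u,z):=\frac1n\big(1+\sum_{a'\ne a}g_{aa'}(z)\big)$. These numbers are nonnegative and sum to one, and
\[
\sum_zO(s,u,z)\mu(a|u,z)=\tfrac1n\big(1+n\pi_\tau(a|s)-1\big)=\pi_\tau(a|s).
\]
This proves \eqref{eq:realize}. By Lemma~\ref{lem:gap}, $\E R(s_0,a_0)+\gamma J_{\tau,1}(\mu)\le\E\alpha^\star_\tau(s_0,a_0)$ for all $\mu$, with equality for the policy above. It remains to maximize over $a_0$.
\end{proof}

\subsection{A Guarantee for the Greedy Policy}

The policy used in~\cite{park} plays an action that maximizes $b\,\alpha_\tau^\star(\cdot,a)$ at the current belief $b$. Let $V^{\mathrm{gr}}_\tau(b)$ be its expected discounted reward, with no entropy term and with arbitrary tie-breaking. We compare it with
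\[
U_\tau(b):=\max_a b\,\tilde\alpha(\cdot,a),\qquad\tilde\alpha:=\alpha^\star_\tau-\frac{\gamma\tau\ln n}{1-\gamma}.
\]
Here $\tilde\alpha$ is the fixed point of the kQMDP operator of~\cite{park}: it satisfies $\tilde\alpha(\cdot,a)=R(\cdot,a)+\gamma T_a\tilde v$, where $\tilde v(s):=\tau\ln\big(\frac1n\sum_ae^{\tilde\alpha(s,a)/\tau}\big)$. As $\tau\to0$, $U_\tau$ tends to the QMDP upper bound. The next theorem shows that it becomes a lower bound at a finite temperature. Let $\psi(x):=\sum_{k\ge1}x^k/(k+1)!$, so that $x\psi(x)=e^x-1-x$.

\begin{theorem}\label{thm:greedy}
For every POMDP and every belief $b$,
\[
V^{\mathrm{gr}}_\tau(b)\ge U_\tau(b)-\frac{\gamma\,\varepsilon_\tau}{1-\gamma},\qquad
\varepsilon_\tau:=\frac D4\max\Big\{0,\ \psi(\theta)-\frac{n\sigma}{n-1}\Big\}.
\]
In particular, $V^{\mathrm{gr}}_\tau\ge U_\tau$ if $\sigma>0$ and $\tau\ge\big(\frac{n-1}{2n\sigma}+\frac13\big)D$.
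\end{theorem}

\begin{proof}
Write $\tilde\alpha(s,a)=\bar\alpha(s)+Y(s,a)$ with $\sum_aY(s,a)=0$, and let $\Delta(s):=\frac1{2n}\sum_a|Y(s,a)|$. The range of $Y(s,\cdot)$ has length at most $D$, so $\Delta(s)\le D/4$.

We first bound the gain of the soft maximum over the mean. From $\ln x\le x-1$,
\[
\tilde v(s)-\bar\alpha(s)\le\frac\tau n\sum_a\Big(e^{Y(s,a)/\tau}-1-\frac{Y(s,a)}\tau\Big)
\le\frac1n\sum_a|Y(s,a)|\,\psi\Big(\frac{|Y(s,a)|}\tau\Big).
\]
The positive and negative parts of $Y(s,\cdot)$ each sum to $n\Delta(s)$, and their maxima add up to at most $D$. Since $\psi$ is increasing and superadditive on $[0,\infty)$,
\begin{equation}\label{eq:softgain}
\tilde v(s)-\bar\alpha(s)\le\psi(\theta)\Delta(s).
\end{equation}

Next we bound the gain from one observation. Let $u$ be the greedy action at $b$, let $p:=bT_u$, and let $b^z$ be the belief after observing $z$. A vector $y\in\R^n$ with zero sum satisfies $\max_ay_a\ge\|y\|_1/(2(n-1))$. Hence
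\begin{align*}
\sum_z\Pr(z|b,u)U_\tau(b^z)-p\bar\alpha
&=\sum_z\max_a\sum_sp(s)O(s,u,z)Y(s,a)\\
&\ge\frac1{2(n-1)}\sum_a\big\|(p\circ Y(\cdot,a))O_u\big\|_1\ \ge\ \frac{n\sigma}{n-1}\,p\Delta .
\end{align*}
Together with \eqref{eq:softgain}, this gives
\[
U_\tau(b)=bR(\cdot,u)+\gamma p\tilde v\le bR(\cdot,u)+\gamma\sum_z\Pr(z|b,u)U_\tau(b^z)+\gamma\varepsilon_\tau .
\]
Iterating along the greedy policy proves the first claim. For the second, $(k+1)!\ge2\cdot3^{k-1}$ gives $\psi(\theta)\le(\theta/2)/(1-\theta/3)$ for $\theta<3$. Under the stated condition this is at most $n\sigma/(n-1)$.
\end{proof}

As $\tau\to\infty$, the theorem recovers the rollout inequality~\cite{rollout} for the uniform base policy. The leading constants in both theorems are optimal for every number of actions, as shown in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
For all $n\ge2$, $\sigma\in(0,1)$, and $D>0$, there is a POMDP with these parameters at every temperature such that
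$(i)$ $\pi_\tau$ is not realizable if $\tau<\big(\frac{n-1}{n\sigma}-1\big)D$, and
$(ii)$ $U_\tau$ exceeds the optimal expected discounted reward if $\tau<\big(\frac{n-1}{2n\sigma}-\frac12\big)D$.
\end{proposition}

\section{Arbitrary Sensors}\label{sec:general}

If there are fewer observations than states, then $\sigma=0$ and one observation is no longer enough. From now on the sensor is arbitrary. We assume that the model is \emph{ergodic}, meaning that $P:=\frac1n\sum_aT_a$ is irreducible and aperiodic. Let $\nu>0$ be its stationary distribution.

\subsection{How Can a Blind Agent Follow a State-Feedback Policy?}

Let $S=A=\{\pm1\}$ and $R(s,a)=sa$, with no observations. Suppose that $s_{t+1}=a_t$ with probability $(1+\epsilon)/2$, where $0<\epsilon<1$. The policy $\pi_\tau$ asks for $\E[a_t|s_t]=cs_t$, where $c=\tanh(1/\tau)$. Averaging $\pi_\tau$ over the belief gives only the correlation $c\epsilon^2$. However, the agent can choose $a_0$ uniformly and then repeat its previous action with probability $(1+c/\epsilon)/2$. This realizes $\pi_\tau$ whenever $c\le\epsilon$. No policy attains a correlation above $\epsilon$, so $\tau_c=1/\artanh\epsilon$.

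Thus the agent's past actions serve as a sensor, and the agent makes up for a weak sensor by reacting to it more strongly. In general, a stronger reaction also changes the law of the later actions, and therefore the sensor itself. The construction below controls this feedback.

\subsection{Reconstructibility}\label{sec:rec}

For an action-observation pair, let $M_{az}(s,s'):=\frac1nT(s,a,s')O(s',a,z)$, so that $\sum_{a,z}M_{az}=P$. For a word $w$ of such pairs, let $M_w$ be the corresponding product. Define
\[
W:=\operatorname{span}\{\nu M_w:\ w\text{ a finite word}\}.
\]
This is the span of the beliefs reachable from $\nu$. We call the model \emph{reconstructible} if $W=\R^S$.

The space $W$ is invariant under every $M_{az}$, and hence under every $T_a$. Under any policy, the vector $\Pr(s_t=\cdot\,,h_t=w,a_t=a)$ is a multiple of $b_0M_w$. Therefore
\begin{equation}\label{eq:inW}
b_0\in W\quad\Longrightarrow\quad\Pr(s_t=\cdot\,,a_t=a)\in W\ \text{ for all policies, all $t$, and all $a$}.
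\end{equation}

For rational data, a basis of $W$ is found in polynomial time by the search of Tzeng~\cite{tzeng}. Start from the empty word, extend each retained word by one pair in all ways, and retain an extension $w$ if $\nu M_w$ is independent of the vectors retained so far. The resulting \emph{basis words} form a prefix-closed set, so each has length less than $N$.

Reconstructibility is a mild condition. To state a concrete case, let a \emph{grid maze} be a finite connected set $S\subset\mathbb Z^2$ with the four compass moves as actions, where a blocked move leaves the state unchanged. Command $a$ triggers move $a'$ with probability $C(a,a')$, and no move with the remaining probability.

\begin{proposition}\label{prop:generic}
The following models are ergodic and reconstructible for every sensor, including the uninformative one:
$(i)$ Lebesgue-almost every transition function $T$, for any fixed $N$ and $n\ge2$; and
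$(ii)$ every grid maze whose matrix $C$ is invertible.
\end{proposition}

The proof is in Appendix~\ref{app:generic}. In $(ii)$, it suffices that each command triggers the intended move with probability above $1/2$, since $C$ is then strictly diagonally dominant.

\subsection{The Controller and Its Exactness}\label{sec:alg}

For a function $g$ on words of length $m$, put $M_g:=\sum_wg(w)M_w$. If the state has law $p$ and the agent plays uniformly for $m$ stages, producing the word $w$ and the final state $s'$, then $(pM_g)(s)=\E[g(w)\mathbf 1\{s'=s\}]$. Let $\|x\|_\nu:=\max_s|x(s)|/\nu(s)$. Since $\nu P^m=\nu$,
\begin{equation}\label{eq:norm}
\|xM_g\|_\nu\le\|x\|_\nu\|g\|_\infty .
\end{equation}

Fix $m$, a linear space $\mathcal G$ of such functions, and a constant $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\text{every }x\in W\text{ equals }\nu M_g\text{ for some }g\in\mathcal G\text{ with }\|g\|_\infty\le\kappa\|x\|_\nu .
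\end{equation}
These always exist. For instance, take $m=N-1$ and the space $\mathcal G_0$ spanned by the indicators of ending with a given basis word $w$. Such an indicator $g$ has $\nu M_g=\nu P^{m-|w|}M_w=\nu M_w$. Finally, fix a mixing time $\ell$ such that
\begin{equation}\label{eq:mix}
\|pP^\ell-\nu\|_\nu\le\frac1{2\kappa}\quad\text{for every distribution }p,
\end{equation}
and set $L:=\ell+m+1$. The constants $\kappa$ and $L$ do not depend on $R$, $\gamma$, or $b_0$.

The key lemma says that any small departure from uniform play that respects \eqref{eq:inW} can be produced exactly, and can be prescribed separately at each stage. Write $\rho_t$ for the law of $s_t$.

\begin{lemma}\label{lem:inject}
Suppose that $b_0\in W$. For $t\ge L$ and $a\in A$, let $\beta_{t,a}\in W$ satisfy
\[
\sum_a\beta_{t,a}=0,\qquad\|\beta_{t,a}-\beta_{t,a'}\|_\nu\le\frac1{2n\kappa L}\quad\text{for all }a,a'.
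\]
Then some policy plays uniformly before stage $L$ and satisfies
\begin{equation}\label{eq:inject}
\Pr(s_t=\cdot\,,a_t=a)=\rho_t/n+\beta_{t,a}\qquad\text{for all }t\ge L,\ a\in A.
\end{equation}
\end{lemma}

\begin{proof}
We first show that \eqref{eq:kappa} survives a small change of $\nu$. Let $p\in W$ satisfy $\|p-\nu\|_\nu\le1/(2\kappa)$. Given $x\in W$, choose $g$ as in \eqref{eq:kappa}. The remainder $x-pM_g=(\nu-p)M_g$ lies in $W$ and, by \eqref{eq:norm}, has norm at most $\|x\|_\nu/2$. Repeating this with the remainder and summing the geometric series, we obtain $g\in\mathcal G$ with
\begin{equation}\label{eq:perturbed}
pM_g=x,\qquad\|g\|_\infty\le2\kappa\|x\|_\nu .
\end{equation}

The policy draws a phase $j\in\{0,\dots,L-1\}$ uniformly, once, at the start. Stage $t$ is \emph{active} if $t\ge L$ and $t\equiv j\pmod L$. At inactive stages the action is uniform. At an active stage, $a$ is played with probability $1/n+g_{t,a}(w_t)$, where $w_t$ consists of the last $m$ pairs of the history.

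We define $g_{t,a}$ by induction on $t$. Let $p_t$ be the law of $s_{t-m}$ conditional on $j\equiv t$. It depends only on functions already defined, and it lies in $W$ by \eqref{eq:inW}. Under this conditioning, the $\ell+m$ actions preceding stage $t$ are uniform. Thus $p_t$ is a distribution multiplied by $P^\ell$, and \eqref{eq:mix} allows us to use \eqref{eq:perturbed} with $p=p_t$. For each pair $a\ne a'$, choose $g_{aa'}=-g_{a'a}$ with
\[
p_tM_{g_{aa'}}=L(\beta_{t,a}-\beta_{t,a'}),\qquad\|g_{aa'}\|_\infty\le1/n .
\]
Put $g_{t,a}:=\frac1n\sum_{a'\ne a}g_{aa'}$. Then $\|g_{t,a}\|_\infty\le1/n$ and $\sum_ag_{t,a}=0$, so the action probabilities are valid. Moreover, $p_tM_{g_{t,a}}=L\beta_{t,a}$. It follows that
\[
\Pr(s_t=\cdot\,,a_t=a\mid j)=\tfrac1n\Pr(s_t=\cdot\mid j)+L\beta_{t,a}\mathbf 1\{j\equiv t\}.
\]
Averaging over $j$ gives \eqref{eq:inject}.
\end{proof}

The vectors $p_t$ in this proof are explicit:
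\begin{equation}\label{eq:pt}
p_t=b_0P^{t-m}\quad(L\le t<2L),\qquad
p_{t+L}=\Big(p_tP^{m+1}+L\sum_a\beta_{t,a}T_a\Big)P^\ell .
\end{equation}
When $\mathcal G=\mathcal G_0$, the equation $p_tM_g=L\beta_{t,a}$ has a unique solution, because $\dim\mathcal G_0=\dim W$. Each stage then takes a number of arithmetic operations polynomial in $N$, $n$, and $L$. Algorithm~\ref{alg} specializes the construction to $\pi_\tau$.

\begin{algorithm}[t]
\caption{Realization of the maximum entropy policy}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a reconstructible model, $b_0$, the policy $\pi:=\pi_\tau$, and $m$, $\mathcal G$, $\ell$, $L$;
\State Draw $j$ uniformly from $\{0,\dots,L-1\}$;
\For{$t=0,1,\dots$}
\If{$t\ge L$ and $t\equiv j\pmod L$}
\State Set $\bar\rho_t:=b_0P^LP_\pi^{t-L}$ and $\beta_{t,a}:=\bar\rho_t\circ(\pi_a-1/n)$;
\State Obtain $p_t$ from \eqref{eq:pt} and solve $p_tM_{g_{t,a}}=L\beta_{t,a}$ as in Lemma~\ref{lem:inject};
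\State Play $a$ with probability $1/n+g_{t,a}(w_t)$;
\Else
\State Play a uniformly random action;
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider an ergodic POMDP.
\begin{enumerate}
\item[$(i)$] If it is reconstructible, then for every reward and every $b_0$, Algorithm~\ref{alg} realizes $\pi_\tau$ from stage $L$ whenever $\tau\ge5\kappa LD$. In particular,
\[
\tau_c\le\frac{5\kappa L\,(r_{\max}-r_{\min})}{1-\gamma}.
\]
\item[$(ii)$] If it is not reconstructible, there is a reward with values in $\{0,1\}$ such that $\pi_\tau$ is not realizable for any $\tau>0$ and any $b_0\in W$, including $b_0=\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Write $\pi:=\pi_\tau$ and $\delta:=\delta(\pi)$. By \eqref{eq:spread}, $n\delta\le1/(4\kappa L)$. Since $\pi(a|s)\le1/n+\delta$, we have $P_\pi\le(1+n\delta)P$ entrywise. Define $\bar\rho_t$ as in Algorithm~\ref{alg} for all $t\ge L$, and let $\bar\rho_t:=b_0P^t$ for $t<L$. By \eqref{eq:mix}, for $t\ge L$,
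\[
\bar\rho_t\le(1+n\delta)^\ell\,\bar\rho_{t-\ell}P^\ell\le\tfrac32e^{1/4}\nu\le2\nu .
\]
The vectors $\beta_{t,a}=\bar\rho_t\circ(\pi_a-1/n)$ therefore satisfy $\|\beta_{t,a}-\beta_{t,a'}\|_\nu\le2\delta\le1/(2n\kappa L)$. They sum to zero over $a$, and $W=\R^S$, so Lemma~\ref{lem:inject} applies.

We have $\rho_L=\bar\rho_L$. If $\rho_t=\bar\rho_t$, then \eqref{eq:inject} gives $\Pr(s_t=\cdot\,,a_t=a)=\rho_t\circ\pi_a$, and hence $\rho_{t+1}=\rho_tP_\pi=\bar\rho_{t+1}$. Induction proves \eqref{eq:realize}.

$(ii)$ Choose a column vector $x\ne0$ with $yx=0$ for all $y\in W$, and two distinct actions $a^+$ and $a^-$. Let $R(s,a^+):=\mathbf 1\{x(s)>0\}$ and $R(s,a^-):=\mathbf 1\{x(s)\le0\}$, and let all other rewards be zero. Every state has exactly one action with reward $1$, so $v_\tau$ is constant. Consequently,
\[
\big(\pi_\tau(a^+|s)-\pi_\tau(a^-|s)\big)x(s)=c\,|x(s)|,\qquad c:=\frac{e^{1/\tau}-1}{e^{1/\tau}+n-1}>0 .
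\]
If $\pi_\tau$ were realized from stage $t_0$, then \eqref{eq:inW} would give $\sum_s\rho_t(s)|x(s)|=0$ for all $t\ge t_0$. But $P_{\pi_\tau}$ has the same support as $P$, so $\rho_t>0$ for large $t$. This is a contradiction.
\end{proof}

Algorithm~\ref{alg} is time-varying. If the match is only required in the limit, a small time-invariant controller suffices (Appendix~\ref{app:fsc}).

\begin{proposition}\label{prop:fsc}
Every ergodic reconstructible POMDP has a deterministic memory automaton with $N$ nodes with the following property. For every reward and all sufficiently large $\tau$, some assignment of action distributions to the nodes gives $\Pr(a_t=a\mid s_t=s)\to\pi_\tau(a|s)$ as $t\to\infty$, for all $s$ and $a$.
\end{proposition}

\subsection{Models That Are Not Reconstructible}\label{sec:nonrec}

When $W\ne\R^S$, soft QMDP may still be exact for particular rewards. Near the uniform policy, the linear constraint \eqref{eq:inW} turns out to be the only obstruction. For $\pi>0$, let $\nu_\pi$ be the stationary distribution of $P_\pi$.

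\begin{theorem}\label{thm:local}
Consider an ergodic POMDP with $b_0=\nu$. There is $\delta_0>0$, depending only on $T$ and $O$, such that a state-feedback policy $\pi$ with $\delta(\pi)\le\delta_0$ is realizable if and only if $\nu_\pi\circ\pi_a\in W$ for all $a$.
\end{theorem}

\begin{proof}
Take $\delta_0<1/n$, so that $\pi>0$. If $\pi$ is realized, then $\rho_t\to\nu_\pi$, and necessity follows from \eqref{eq:inW}.

Conversely, suppose that the condition holds. Summing over $a$ shows that $\nu_\pi\in W$, so $\beta_a^\star:=\nu_\pi\circ(\pi_a-1/n)\in W$. With $u:=\sum_a\beta^\star_aT_a$, stationarity of $\nu_\pi$ reads $(\nu_\pi-\nu)(I-P)=u$. On row vectors with zero sum, $I-P$ is invertible. By the Cayley--Hamilton theorem its inverse there equals $\sum_{k=0}^{N-1}c_kP^k$, where the $c_k$ depend only on $P$. Set
\[
\beta_{L+N-1-k,\,a}:=c_k\beta_a^\star\quad(0\le k<N),\qquad\beta_{t,a}:=\beta_a^\star\quad(t\ge L+N).
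\]
Since $\|\beta_a^\star-\beta^\star_{a'}\|_\nu\le\delta_0/\min_s\nu(s)$, Lemma~\ref{lem:inject} applies if $\delta_0$ is small. We have $\rho_L=\nu$, and \eqref{eq:inject} gives $\rho_{t+1}=\rho_tP+\sum_a\beta_{t,a}T_a$. Hence
\[
\rho_{L+N}=\nu+\sum_kc_kuP^k=\nu_\pi .
\]
From that stage on, $\rho_t=\nu_\pi$ and $\Pr(s_t=\cdot\,,a_t=a)=\nu_\pi\circ\pi_a$.
\end{proof}

This yields a replacement for soft QMDP in the long-run average problem. For a distribution $d$ on $S\times A$, write $d_a:=d(\cdot,a)$, and let $\ent_d$ be the conditional entropy of the action given the state. Define
\[
\Phi_\tau(d):=\sum_{s,a}d(s,a)R(s,a)+\tau\ent_d,\qquad
\mathcal D:=\Big\{d:\ \sum_ad_a=\sum_ad_aT_a,\ \ d_a\in W\text{ for all }a\Big\}.
\]
The function $\Phi_\tau$ is continuous and concave, and $\mathcal D$ is a polytope.

\begin{cor}\label{cor:avg}
For every ergodic POMDP with $b_0=\nu$ and all sufficiently large $\tau$,
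\[
\max_\mu\ \limsup_{K\to\infty}\frac1K\sum_{t<K}\big(\E R(s_t,a_t)+\tau\ent(a_t|s_t)\big)=\max_{d\in\mathcal D}\Phi_\tau(d).
\]
\end{cor}

\begin{proof}
By \eqref{eq:inW}, every limit point of the time-averaged laws of $(s_t,a_t)$ lies in $\mathcal D$. Concavity and continuity then give the inequality ``$\le$''.

Let $d^\tau$ be a maximizer, and let $d^\infty(s,a):=\nu(s)/n$. Comparing their values gives $\ent_{d^\tau}\ge\ln n-(r_{\max}-r_{\min})/\tau$. By ergodicity, $d^\infty$ is the only point of $\mathcal D$ with conditional entropy $\ln n$, so compactness gives $d^\tau\to d^\infty$ as $\tau\to\infty$. For large $\tau$, the conditional law $\pi$ of the action under $d^\tau$ thus satisfies $\delta(\pi)\le\delta_0$ and $\nu_\pi\circ\pi_a=d_a^\tau\in W$. The policy from Theorem~\ref{thm:local} attains $\Phi_\tau(d^\tau)$.
\end{proof}

\section{The Critical Temperature}\label{sec:crit}

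We finally examine how well $\tau_c$ can be estimated in reconstructible models.

\subsection{Lower Bounds}

The bound in Theorem~\ref{thm:main} is the product of a decoding constant $\kappa$ and a time $L$. Each factor is needed separately, the second up to a logarithm (Appendix~\ref{app:lower}).

\begin{proposition}\label{prop:lower}
There are families of ergodic reconstructible POMDPs with two actions and $D=1$ in which
$(i)$ $L=3$, $\kappa$ is arbitrarily large, and $\tau_c\ge\kappa/2-1$; and
$(ii)$ $\kappa=2$, $L=k+7$, and $\tau_c\ge(k-1)/\ln k$, for all large $k$.
\end{proposition}

\subsection{Undecidability}

A probabilistic automaton $\mathcal A$ has a finite state set $Q$, a start state $q_0$, a nonempty set of accepting states, and a rational stochastic matrix for each input letter. Let $\operatorname{val}(\mathcal A)$ be the supremum over finite words of the acceptance probability. We use the following theorem of Condon and Lipton~\cite{condon}; see also~\cite{madani} and \cite[Sections~2 and~4]{rote}. \emph{For each fixed $\epsilon\in(0,1/2)$, no algorithm distinguishes automata with $\operatorname{val}(\mathcal A)>1-\epsilon$ from automata with $\operatorname{val}(\mathcal A)\le\epsilon$.}

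\begin{theorem}\label{thm:undec}
From an automaton $\mathcal A$ and a rational $\epsilon\in(0,1)$, one can construct an ergodic reconstructible POMDP, with rewards in $\{-1,0,1\}$ and uniform $b_0$, such that for every $\gamma$,
\[
\tau_c=1/\artanh\eta,\qquad\eta:=\max\{\operatorname{val}(\mathcal A),\epsilon\},
\]
where $1/\infty=0$. Consequently, for each fixed $K>1$, no algorithm distinguishes $\tau_c\le1/K$ from $\tau_c\ge K$ among ergodic reconstructible POMDPs.
\end{theorem}

\begin{proof}
Let $S:=(Q\cup\{*\})\times\{\pm1\}$. A state $(q,x)$ with $q\in Q$ has \emph{class} $Q$, and a state $(*,x)$ has class $*$. The actions are as follows.
\begin{itemize}
\item \texttt{start} leads to $(q_0,x)$ with a fresh uniform bit $x$, which is observed.
\item \texttt{probe} leads to a uniform state $(q,x)$ of class $Q$. The agent observes $q$ and a bit that equals $x$ with probability $(1+\epsilon)/2$.
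\item A letter updates $q$ as in $\mathcal A$ and keeps $x$. In class $*$ it does nothing.
\item \texttt{end} sends $(q,x)$ to $(*,x)$ if $q$ is accepting, and otherwise to class $*$ with a fresh uniform bit. In class $*$ it does nothing.
\item The two \emph{guesses} $a=\pm1$ leave the state unchanged. They earn $ax$ at $(*,x)$.
\end{itemize}
All other rewards are zero. Every observation reveals the class, and nothing further beyond what is listed.

The actions \texttt{probe} and \texttt{end} make $P$ irreducible, and the guesses make it aperiodic. The beliefs after \texttt{probe} span all vectors supported on class $Q$. Applying \texttt{end} at an accepting state gives the two remaining point masses, so $W=\R^S$.

The next class depends only on the current class and the action. Together with the symmetry of the rewards and uniqueness in \eqref{eq:soft}, this shows that $v_\tau$ depends only on the class. Thus $\pi_\tau$ is the same at all states of class $Q$. At $(*,x)$, the probabilities of the non-guessing actions do not depend on $x$, and the guesses have a total probability $\lambda\in(0,1)$. Given a guess, $ax$ has mean $c:=\tanh(1/\tau)$.

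Suppose first that $\pi_\tau$ is realized. Consider a history $h_t$ that ends in class $*$, and let $x_t$ be the current bit. If $h_t$ contains neither \texttt{start} nor \texttt{probe}, then $\E[x_t|h_t]=0$. If the last of these actions is \texttt{probe}, then $|\E[x_t|h_t]|\le\epsilon$. If it is \texttt{start}, then $|\E[x_t|h_t]|$ is the acceptance probability of the letters played between it and the next \texttt{end}. In all cases $|\E[x_t|h_t]|\le\eta$. Guessing in class $*$ has positive probability for $t>t_0$, so $c\le\eta$.

Conversely, suppose that $c<\eta$. In boundedly many steps, the agent can reach a state $(*,x)$ while holding an observed bit $y$ with $\E[xy]\ge c$. If $c<\operatorname{val}(\mathcal A)$, it plays \texttt{start}, a suitable word, and \texttt{end}. If $c<\epsilon$, it repeats \texttt{probe} until an accepting state appears, up to a large fixed number of times, and then plays \texttt{end}. Flipping $y$ with a suitable independent probability makes $\E[xy]=c$. The law of $(x,y)$ is invariant under a joint sign change. Let $t_0$ exceed the length of this preparation.

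Let $\omega$ be the stationary probability of class $*$ under $\pi_\tau$. The agent chooses one of two modes at the start. With probability $\omega\lambda$, it carries out the preparation and then guesses $y$ forever. Otherwise, it waits by guessing, and at stage $t_0-1$ it plays \texttt{start} or \texttt{end} at random. It does so with probabilities that give this second mode mass $1-\omega$ in class $Q$ and mass $\omega(1-\lambda)$ in class $*$. From then on, it follows $\pi_\tau$ in class $Q$, and $\pi_\tau$ conditioned on not guessing in class $*$. Both rules need only the class.

Since guesses leave the state unchanged, the flows between the classes in the second mode equal the stationary flows of $\pi_\tau$. The three masses therefore stay constant. By symmetry, $x$ is uniform in class $*$ in either mode. Thus, for $t\ge t_0$, each state $(*,x)$ has mass $\omega/2$. The first mode supplies its guesses with the probabilities prescribed by $\pi_\tau$, and the second supplies the other actions. In class $Q$ only the second mode is present. Hence $\pi_\tau$ is realized, which proves the formula for $\tau_c$.

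For the last claim, take a rational $0<\epsilon\le\min\{\tanh(1/K),1-\tanh K\}$ and apply the Condon--Lipton theorem.
\end{proof}

The reduction uses the fact that the definition of $\tau_c$ allows a warm-up of any length.

\section{Conclusions}

Above a finite temperature, a partially observing agent can reproduce the maximum entropy policy of soft QMDP in every ergodic reconstructible POMDP. Among ergodic models, this condition is also necessary if all rewards and initial beliefs are to be covered. It is generic and easy to test, whereas the critical temperature cannot be approximated. These statements concern stage-wise laws and the regularized objective. The temperature required may be large, and we do not claim that $\pi_\tau$ is then near-optimal for the unregularized problem.

Two questions remain open: $(i)$ whether the product $\kappa L$ is necessary when both factors are large, and $(ii)$ which conditions remove the error term of Theorem~\ref{thm:greedy} for rank-deficient sensors, such as those in the benchmarks of~\cite{park}.

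\appendix

\section{Proofs for Sections 2 and~\ref{sec:full}}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
\begin{proof}
By \eqref{eq:soft}, $\tau\,\E\ln\pi_\tau(a_t|s_t)=\E R(s_t,a_t)+\gamma\E v_\tau(s_{t+1})-\E v_\tau(s_t)$. Therefore
\[
\E R(s_t,a_t)+\tau\ent(a_t|s_t)=\E v_\tau(s_t)-\gamma\E v_\tau(s_{t+1})-\tau\,\E\ln\frac{q_t(a_t|s_t)}{\pi_\tau(a_t|s_t)} .
\]
Multiply by $\gamma^{t-t_0}$ and sum over $t\ge t_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $S=A$ and $R(s,a):=-D\,\mathbf 1\{a=s\}$, and let every transition draw a uniform state. The sensor reveals the state with probability $\sigma$ and otherwise returns a blank. Then $\|yO_a\|_1=\sigma\|y\|_1+(1-\sigma)|\sum_sy(s)|$, so the observability constant is $\sigma$. The function $v_\tau$ is constant, so $D$ has the stated value. At every stage $t\ge1$, every policy satisfies
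\begin{equation}\label{eq:err}
\Pr(a_t=s_t)\ge(1-\sigma)/n .
\end{equation}

$(i)$ We have $\pi_\tau(s|s)=1/(1+(n-1)e^\theta)\le1/(n+(n-1)\theta)$. By \eqref{eq:err}, realizability forces $(n-1)\theta\le n\sigma/(1-\sigma)$. This implies $1/\theta\ge\frac{n-1}{n\sigma}-1$.

$(ii)$ Let $p:=1/n$ and $\Lambda(x):=\ln(1-p+pe^{-x})$. Then
\[
U_\tau(b)=\max_abR(\cdot,a)+\frac{\gamma\,\tau\Lambda(\theta)}{1-\gamma}.
\]
By \eqref{eq:err}, a policy can attain $U_\tau(b)$ only if $\Lambda(\theta)+p\theta\le\sigma p\theta$. Now $\Lambda(0)=0$, $\Lambda'(0)=-p$, and $\Lambda''(x)\ge p(1-p)e^{-x}$ for $x\ge0$. Using $e^{-\theta}\ge(2-\theta)/(2+\theta)$, we get
\[
\Lambda(\theta)+p\theta\ge p(1-p)(e^{-\theta}-1+\theta)\ge p(1-p)\frac{\theta^2}{2+\theta}.
\]
Hence attainment forces $1/\theta\ge\frac{1-p}{2\sigma}-\frac12$.
\end{proof}

\section{Proofs for Sections~\ref{sec:general} and~\ref{sec:crit}}

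\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}
\begin{proof}
We use only that $W$ contains $\nu$ and is invariant under each $T_a$, which holds for every sensor.

$(i)$ Almost every $T$ is positive, and hence ergodic. Let $\hat\nu$ be the vector of diagonal cofactors of $I-P$. It is polynomial in $T$ and is a positive multiple of $\nu$ when $P$ is irreducible. Fix two actions $a\ne a'$. The determinant with rows $\hat\nu T_{a'}T_a^k$, $0\le k<N$, is a polynomial in $T$. It is nonzero when $T_a$ is a cyclic permutation of $S$ and all other actions lead to one fixed state. It is therefore nonzero for almost every $T$, and then its rows span $\R^S$.

$(ii)$ Let $E_a$ be the matrix of the noiseless move $a$. Since $T_a-I=\sum_{a'}C(a,a')(E_{a'}-I)$ and $C$ is invertible, $W$ is invariant under every $E_a$. No column of $C$ vanishes, so every move has positive probability under $P$. The maze is connected and some move is blocked, so the model is ergodic.

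Any two cells $x\ne y$ can be merged by a common sequence of noiseless moves; we recall the argument of~\cite{mahadev}. Apply the moves of a shortest path from $x$ to $y$. This takes $(x,y)$ to a pair $(y,y')$ whose distance in the maze is no larger. If the second cell is ever blocked, the distance decreases. Otherwise, the pair is translated by $y-x$. Repeating this step cannot translate the pair forever in a finite maze, so the distance eventually reaches zero.

Merging repeatedly gives a sequence that sends all cells to one cell. Applied to $\nu$, it puts a point mass in $W$. By connectivity, $W$ contains all point masses.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fsc}}\label{app:fsc}
\begin{proof}
The nodes are the $N$ basis words. The current node is the longest suffix of the history that is a basis word. Since the basis words are prefix-closed, the next node is determined by the current node and the new pair, as in the Aho--Corasick automaton~\cite{aho}.

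At node $i$, play $a$ with probability $1/n+g_a(i)>0$, where $\sum_ag_a=0$. In the joint chain of node and state, one fixed pair can be reached from every pair in a common number of steps. Indeed, one can first reach a fixed state, by ergodicity, and then follow a fixed possible path of length $N$. The chain therefore converges to a unique stationary law. We write this law as an $N\times N$ matrix $G(g)$ with rows indexed by nodes; it is smooth in $g$.

The node determines which basis words are suffixes of the history. Hence, for each basis word $w$, the vector $\nu M_w$ is a sum of rows of $G(0)$, and $G(0)$ is invertible. The map $g\mapsto(g_aG(g))_{a\in A}$, on families that sum to zero over $a$, thus has an invertible derivative at $0$. By the inverse function theorem, for large $\tau$ there is a small $g$ with
\[
g_aG(g)=\beta_a^\star:=\nu_\pi\circ(\pi_a-1/n),\qquad\pi:=\pi_\tau .
\]
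The limiting state-action law is then $d_a=\rho/n+\beta_a^\star$, where the distribution $\rho$ satisfies $\rho=\rho P+\sum_a\beta^\star_aT_a$. The only such distribution is $\nu_\pi$, so $d_a=\nu_\pi\circ\pi_a$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{proof}
In both parts, $m=1$ and $\mathcal G$ consists of all functions of one pair.

$(i)$ Use the model of Appendix~\ref{app:sharp} with $n=2$ and $D=1$. By \eqref{eq:hb}, we may take $\kappa=1/\sigma$, and $\ell=1$ because every row of $P$ equals $\nu$. Proposition~\ref{prop:sharp} gives the claim.

$(ii)$ Let $k\ge3$ and $A=\{\pm1\}$. The states are the \emph{run states} $(a,i)$, with $a\in A$ and $1\le i<k$, and two states $(*,x)$ with $x=\pm1$. Action $a$ sends $(a,i)$ to $(a,i+1)$ for $i<k-1$, sends $(a,k-1)$ to $(*,x)$ with a fresh uniform $x$, and sends every other state to $(a,1)$. The sensor reveals the state, except that it hides $x$ when $(*,x)$ is entered by action $-1$. The reward is $\mathbf 1\{a=-1\}$ at run states and $\mathbf 1\{a=x\}$ at $(*,x)$. Thus $v_\tau$ is constant and $D=1$.

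The chain $P$ is irreducible and has cycles of lengths $2$ and $3$. Under $\nu$ and uniform play, each state is revealed with conditional probability at least $1/2$, so $W=\R^S$ and $\kappa=2$ is admissible. Two copies driven by the same actions and bits agree from the first change of action onward. Hence $|(pP^\ell)(s)-\nu(s)|\le2^{1-\ell}$. Since $\nu(s)\ge2^{-k-2}$, we may take $\ell=k+5$ and $L=k+7$.

Let $q_\pm$ be the action probabilities of $\pi_\tau$ at run states, so that $q_+/q_-=e^{-\theta}$. In the stationary regime of $\pi_\tau$, let $f_\pm$ be the probability of $(\pm1,1)$. The probability of entering $*$ by action $\pm1$ is $c_\pm:=f_\pm q_\pm^{k-1}$. Stationarity gives $f_+=f_--c_-+(c_++c_-)/2$, that is,
\[
f_+\big(1-q_+^{k-1}/2\big)=f_-\big(1-q_-^{k-1}/2\big).
\]
Therefore $f_+\le f_-$ and $c_+\le e^{-(k-1)\theta}c_-$.

Under a realizing policy, the laws of $(s_{t-1},a_{t-1},s_t)$ and $(s_t,a_t)$ converge to their stationary counterparts. The expectation of $a_tx$ on the event that $s_t=(*,x)$ for some $x$ thus tends to $(c_++c_-)\tanh(\theta/2)$. Entries by action $-1$ contribute zero to it, so the limit is at most $c_+$. Hence $\tanh(\theta/2)\le e^{-(k-1)\theta}$. For large $k$ this fails at $\theta=\ln k/(k-1)$, which proves the bound.
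\end{proof}

\begin{thebibliography}{99}

\bibitem{astrom} K.~J. {\AA}str\"om, ``Optimal control of Markov processes with incomplete state information,'' \emph{J. Math. Anal. Appl.}, vol.~10, pp.~174--205, 1965.

\bibitem{madani} O.~Madani, S.~Hanks, and A.~Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artif. Intell.}, vol.~147, pp.~5--34, 2003.

\bibitem{littman} M.~L. Littman, A.~R. Cassandra, and L.~P. Kaelbling, ``Learning policies for partially observable environments: Scaling up,'' in \emph{Proc. ICML}, 1995.

\bibitem{hauskrecht} M.~Hauskrecht, ``Value-function approximations for partially observable Markov decision processes,'' \emph{J. Artif. Intell. Res.}, vol.~13, pp.~33--94, 2000.

\bibitem{park} M.~Park, J.~Shin, and I.~Yang, ``Anderson acceleration for partially observable Markov decision processes: A maximum entropy approach,'' arXiv:2211.14998, 2022.

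\bibitem{muller} J.~M\"uller and G.~Mont\'ufar, ``The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs,'' arXiv:2110.07409, 2021.

\bibitem{savas} Y.~Savas, M.~Hibbard, B.~Wu, T.~Tanaka, and U.~Topcu, ``Entropy maximization for partially observable Markov decision processes,'' arXiv:2105.07490, 2021.

\bibitem{weihs} L.~Weihs, U.~Jain, I.-J. Liu, J.~Salvador, S.~Lazebnik, A.~Kembhavi, and A.~Schwing, ``Bridging the imitation gap by adaptive insubordination,'' arXiv:2007.12173, 2020.

\bibitem{vanhandel} R.~van Handel, ``When do nonlinear filters achieve maximal accuracy?'' arXiv:0901.1084, 2009.

\bibitem{uehara} M.~Uehara et al., ``Future-dependent value-based off-policy evaluation in POMDPs,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{derman} C.~Derman and R.~E. Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Ann. Math. Statist.}, vol.~37, pp.~276--278, 1966.

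\bibitem{nachum} O.~Nachum, M.~Norouzi, K.~Xu, and D.~Schuurmans, ``Bridging the gap between value and policy based reinforcement learning,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{gmr} N.~Golowich, A.~Moitra, and D.~Rohatgi, ``Planning in observable POMDPs in quasipolynomial time,'' arXiv:2201.04735, 2022.

\bibitem{rollout} D.~P. Bertsekas and D.~A. Casta\~non, ``Rollout algorithms for stochastic scheduling problems,'' \emph{J. Heuristics}, vol.~5, pp.~89--108, 1999.

\bibitem{tzeng} W.-G. Tzeng, ``A polynomial-time algorithm for the equivalence of probabilistic automata,'' \emph{SIAM J. Comput.}, vol.~21, pp.~216--227, 1992.

\bibitem{condon} A.~Condon and R.~J. Lipton, ``On the complexity of space bounded interactive proofs,'' in \emph{Proc. FOCS}, 1989.

\bibitem{rote} G.~Rote, ``Probabilistic finite automaton emptiness is undecidable,'' arXiv:2405.03035, 2024.

\bibitem{mahadev} A.~V. Mahadev, D.~Krupke, J.-M. Reinhardt, S.~P. Fekete, and A.~T. Becker, ``Collecting a swarm in a grid environment using shared, global inputs,'' in \emph{Proc. IEEE CASE}, 2016.

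\bibitem{aho} A.~V. Aho and M.~J. Corasick, ``Efficient string matching: An aid to bibliographic search,'' \emph{Commun. ACM}, vol.~18, pp.~333--340, 1975.

\end{thebibliography}

\end{document}
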